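# Changing Curricula: An Exact Convergence Condition for SPADE

Claude

*Autonomous unpublished manuscript*

**Abstract**

SPADE trains a student network on mini-batches whose examples are weighted by a curriculum. Its convergence theorem assumes a fixed curriculum, although a learned curriculum changes during training. We determine how much change the theorem allows. Divide training into stages of unit total learning rate. We call a curriculum admissible if its mean absolute deviations from some path of finite variation are square summable over the stages. For every admissible curriculum, the stationarity residual of SPADE tends to zero almost surely and in mean square. The mini-batches need only be pairwise independent, and the curriculum may depend on them arbitrarily. Conversely, every other curriculum makes SPADE fail on some student with two parameters, after an arbitrarily small relative change of the learning rates.

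## 1. Introduction

Weighting the training examples is a common defense against corrupted labels. Jiang *et al.* [1] let a network, MentorNet, choose the weights, and they train the student with an algorithm called SPADE. Their Theorem 1 states that the gradient of the objective tends to zero in mean square. It assumes block-wise Lipschitz gradients, independent mini-batches and Robbins–Monro learning rates.

That theorem concerns one fixed weighting scheme. In practice the age parameter of self-paced learning [2] moves, MentorNet reads the epoch and the recent losses, and the mentor itself may be retrained. Each change can raise the objective. Even a curriculum that tends to a limit can raise it slowly, by an unbounded total amount, and the student can then release the gain in infinitely many steep descents.

This paper identifies the curricula for which this cannot happen. We make three contributions:

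- We extend the convergence theorem to all *admissible* curricula (Definition 1), under pairwise independent sampling. One event of probability one serves all students and all such curricula.
- We prove that admissibility is necessary for any guarantee that tolerates small relative changes of the learning rates. For curricula that are constant on stages, no change of the rates is needed.
- We derive conditions for learned mentors. A curriculum within $O(t^{-\beta})$ of its limit is always safe if $\beta>1/4$, and it can fail if $\beta=1/4$.

## 2. Related Work

For a fixed smooth objective, Bertsekas and Tsitsiklis [3] proved that the gradients of SGD vanish almost surely. Li and Milzarek [4] gave a framework that includes proximal steps. Other work weakens the conditions on the rates [5, 6] or on the noise moments [7]. These results keep the objective fixed, whereas we let it change.

The closest guarantees treat a change in one of two ways. The analysis of Meta-Weight-Net [8] adds up the changes of the weighting network, which calls for finite total variation. Analyses of biased SGD regard the deviation $e_t$ from a fixed objective as a bias, and need $\sum_t\alpha_t|e_t|<\infty$ [9] or lead to $\sum_t\alpha_t|e_t|^2<\infty$ [10]. Combining the two is routine for predictable perturbations and independent batches. Our condition averages the deviation over a stage before squaring it, and is strictly weaker than this combination. It also needs no predictability, and it has a converse.

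The ODE method [11, 12, 13] allows any vanishing perturbation, but obtains stationarity from an extra hypothesis such as a Sard condition on the critical values. Necessary and sufficient noise conditions are known for finding a single stable root [14]. We assume neither structure, and we know of no earlier necessary and sufficient condition in our setting.

Several tools are borrowed. Analysis over windows of fixed total rate is classical [11, 15] and was applied to arbitrary data orders in [16]. Lemma 1 is a form of the duality behind total-variation denoising [17]. We build a hard function from a prescribed trajectory, as in performance estimation [18], using Whitney's extension theorem [19].

## 3. Model

Let $\ell_i(\mathbf w)$ be the loss of example $i$ under the student $\mathbf w\in\mathbb R^d$. For weights $\mathbf v\in[0,1]^n$, the objective is

$$\mathbb F(\mathbf w,\mathbf v;\lambda)=\frac1n\sum_{i=1}^n v_i\ell_i(\mathbf w)+G(\mathbf v;\lambda)+\theta|\mathbf w|^2. \tag{1}$$

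Here $|\cdot|$ is the Euclidean norm. The parameter $\lambda$ lies in a compact convex set $\Lambda\subset\mathbb R^m$ and collects everything about the curriculum that changes. As in [1], the weights are given either *explicitly*, by $G$, or *implicitly*, by a mentor $v_i=g_i(\ell_i;\lambda)$. An *instance* consists of these data and an initial point, subject to three assumptions.

**(A1)** Each $\ell_i$ is nonnegative and has an $L$-Lipschitz gradient.

**(A2)** In the explicit case, $G$ and $\nabla_{\mathbf v}G$ are Lipschitz on $[0,1]^n\times\Lambda$. In the implicit case, each $g_i:[0,\infty)\times\Lambda\to[0,1]$ is Lipschitz and vanishes for losses above some $\bar\ell$.

**(A3)** Either $\theta>0$, or $\theta=0$ and the losses are bounded.

For fixed $\lambda$, the smoothness required in the explicit case is the pair of Lipschitz conditions of [1], on the feasible set. The learning rates are deterministic and satisfy

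$$\alpha_t>0,\qquad \sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty. \tag{2}$$

Put $\tau_t=\sum_{s<t}\alpha_s$. The $j$-th *stage* is $I_j=\{t: j\le\tau_t<j+1\}$.

**Definition 1.** A curriculum $(\lambda_t)\subset\Lambda$ is *admissible* if some sequence $(a_t)\subset\mathbb R^m$ satisfies

$$\sum_t|a_{t+1}-a_t|+\sum_j\Big(\sum_{t\in I_j}\alpha_t|\lambda_t-a_t|\Big)^2<\infty. \tag{3}$$

By projecting, we may take $a_t\in\Lambda$. We write $\lambda_\infty=\lim_t a_t$. This is also the limit of the $\alpha$-weighted stage averages of $\lambda_t$, so it does not depend on the choice of $(a_t)$.

Admissibility is unchanged when the rates are multiplied by factors bounded above and away from zero. Indeed, each old stage meets boundedly many new stages, and conversely.

## 4. The Algorithm

Let $\Pi$ clip every weight to $[0,1]$ and leave $\mathbf w$ unchanged.

**Algorithm 1. SPADE with a changing curriculum.** For $t=0,1,\dots$:

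1. Draw a mini-batch $\Xi_t\subset\{1,\dots,n\}$ of size $k$.
2. For $i\in\Xi_t$, set $v_{t+1,i}=\Pi\big(v_{t,i}-\alpha_t\partial_{v_i}\mathbb F(\mathbf w_t,\mathbf v_t;\lambda_t)\big)$ in the explicit case, and $v_{t+1,i}=g_i(\ell_i(\mathbf w_t);\lambda_t)$ in the implicit case. Keep the other weights.
3. Set $\mathbf w_{t+1}=\mathbf w_t-\alpha_t\big(\frac1k\sum_{i\in\Xi_t}v_{t+1,i}\nabla\ell_i(\mathbf w_t)+2\theta\mathbf w_t\big)$.

We square the weight decay so that it is differentiable, and we hold $\theta$ fixed, as the proof in [1] does. Unlike that proof, we enforce the constraint on $\mathbf v$.

In the explicit case, write $x=(\mathbf w,\mathbf v)$ and measure stationarity by the usual residual

$$R(x;\lambda)=x-\Pi\big(x-\nabla\mathbb F(x;\lambda)\big).$$

In the implicit case, write $x=\mathbf w$ and let $R(x;\lambda)$ be $\nabla_{\mathbf w}\mathbb F$ at the weights $v_i=g_i(\ell_i(\mathbf w);\lambda)$.

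**Theorem 1.** *Assume (2), and let the mini-batches be uniformly distributed and pairwise independent. There is an event of probability one on which, for every instance and every admissible curriculum,*

$$R(x_t;\lambda_\infty)\to0.$$

*For a fixed instance and a random curriculum that is almost surely admissible, whatever its dependence on the mini-batches,*

$$\lim_{t\to\infty}\mathbf E\Big[\sup_{s\ge t}|R(x_s;\lambda_\infty)|^2\Big]=0.$$

*If $\lambda_t$ converges, each residual may be evaluated at the current parameter instead of $\lambda_\infty$. If the explicit update is never clipped, $R$ may be replaced by $\nabla\mathbb F$.*

A constant curriculum with independent batches is the setting of [1]. The next theorem shows that condition (3) cannot be relaxed.

**Theorem 2.** *Let $(\bar\alpha_t)$ satisfy (2), let $(\lambda_t)\subset\Lambda$ be inadmissible for these rates, and let $0<\varepsilon<1$. There are rates with $|\alpha_t/\bar\alpha_t-1|\le\varepsilon$ and an explicit instance on which*

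$$\limsup_{t\to\infty}|\nabla_{\mathbf w}\mathbb F(\mathbf w_t,\mathbf v_t)|>0.$$

*The instance has $n=k=d=2$, $\theta=0$, bounded losses and a regularizer linear in $\mathbf v$. If $\lambda_t$ is constant on each stage, we may take $\alpha_t=\bar\alpha_t$.*

This run is deterministic, so convergence also fails in mean square. Moreover $\nabla_{\mathbf w}\mathbb F$ is a block of $R$ and does not involve $\lambda$. The two theorems therefore give an exact criterion.

**Corollary 3.** *Fix $(\bar\alpha_t)$ satisfying (2), a deterministic curriculum and $0<\varepsilon<1$. The following are equivalent.*

1. *The curriculum is admissible.*
2. *For some $\lambda_*\in\Lambda$, we have $\mathbf E|R(x_t;\lambda_*)|^2\to0$ for every instance and all rates with $|\alpha_t/\bar\alpha_t-1|\le\varepsilon$.*

## 5. MentorNet

### 5.1. Curricula that converge

Let $\lambda_t=a_t+e_t$, where $(a_t)$ has finite variation. The total rates of the stages are bounded, so two applications of Cauchy–Schwarz give

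$$\sum_j\Big(\sum_{t\in I_j}\alpha_t|e_t|\Big)^2\le C\sum_t\alpha_t|e_t|^2\le C\Big(\sum_t\alpha_t^2\Big)^{1/2}\Big(\sum_t|e_t|^4\Big)^{1/2}. \tag{4}$$

**Schedules.** By (4), the condition $\sum_t|e_t|^4<\infty$ suffices for all rates satisfying (2). This covers every bounded monotone age with a deviation $O(t^{-\beta})$, $\beta>1/4$.

**Loss history.** The parameter may contain the differences $\ell_i(\mathbf w_t)-\ell_i(\mathbf w_{t-s})$ for finitely many lags $s$, clipped to $[-1,1]$. By Step 1 of the proof of Theorem 1, these are $O(\alpha_{t-s}+\dots+\alpha_{t-1})$. Their fourth powers are therefore summable.

**Concurrent training.** Suppose the mentor is trained alongside the student and $\mathbf E|\lambda_t-\lambda_*|^2=O(t^{-\beta})$ with $\beta>1/2$. The middle sum in (4) then has finite expectation. Theorem 1 applies even if the mentor's path has infinite length.

**Rare arbitrary changes.** Let $\alpha_t=(t+1)^{-2/3}$. Let $\lambda_t=\lambda_*$ except at the times $\lfloor i^{4/3}\rfloor$, $i\ge1$, where it is arbitrary. These times carry total rate $O(j^{-3/4})$ in stage $j$, so the curriculum is admissible. Overall they carry infinite rate. Hence, if the changes have size bounded below, no decomposition has $\sum_t\alpha_t|e_t|^2<\infty$, and the earlier conditions of Section 2 do not apply.

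### 5.2. A curriculum that fails

Let $\alpha_t=1/(\sqrt{t+2}\,\log(t+2))$ and $t_j=\max I_j$. On $I_j$, put $\lambda_t=(-1)^j(1+t_j)^{-1/4}$.

By (3), an admissible curriculum that is constant on stages has square-summable jumps. Here the sum of the squared jumps diverges, by comparison with $\sum_t\alpha_t(1+t)^{-1/2}$. Theorem 2 therefore gives a failure at these very rates, although $|\lambda_t|\le(1+t)^{-1/4}$.

## 6. Conclusion

We extended the convergence theorem for SPADE to changing curricula and showed that condition (3) is exact in the sense of Corollary 3. The counterexamples have no weight decay, and necessity within the subclass $\theta>0$ remains open. Our results do not cover discontinuous implicit mentors. Nor do they assert that the moving loss percentile of [1] is admissible, although its clipped running maximum always is.

## Proof of Theorem 1

Constants $C$ depend only on the instance and the rates. In the implicit case, let $\mathbb F$ denote

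$$\frac1n\sum_i\int_0^{\ell_i(\mathbf w)}g_i(s;\lambda)\,ds+\theta|\mathbf w|^2,$$

whose gradient is $R$, and omit the $\mathbf v$ block from Steps 3 to 5.

**Step 1: deterministic bounds.** By (A1), $|\nabla\ell_i|^2\le2L\ell_i$. Suppose $\theta>0$, and put $u_t=\frac1k\sum_{i\in\Xi_t}v_{t+1,i}\nabla\ell_i(\mathbf w_t)$. Once $2\theta\alpha_t\le1$, convexity of the squared norm gives

$$|\mathbf w_{t+1}|^2\le(1-2\theta\alpha_t)|\mathbf w_t|^2+\frac{\alpha_t}{2\theta}|u_t|^2.$$

In the implicit case $|u_t|^2\le2L\bar\ell$, so $\mathbf w_t$ is bounded.

In the explicit case, the projection inequality tested against the weight $0$ gives, for $i\in\Xi_t$,

$$\alpha_tv_{t+1,i}\Big(\frac{\ell_i(\mathbf w_t)}n+\partial_{v_i}G\Big)\le v_{t+1,i}(v_{t,i}-v_{t+1,i})\le\tfrac12(v_{t,i}^2-v_{t+1,i}^2).$$

Since $|u_t|^2\le\frac{2L}k\sum_{i\in\Xi_t}v_{t+1,i}\ell_i(\mathbf w_t)$, we obtain

$$\alpha_t|u_t|^2\le\frac{Ln}k\big(|\mathbf v_t|^2-|\mathbf v_{t+1}|^2\big)+C\alpha_t.$$

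Thus $Q_t=|\mathbf w_t|^2+\frac{Ln}{2\theta k}|\mathbf v_t|^2$ satisfies $Q_{t+1}\le(1-2\theta\alpha_t)Q_t+C\alpha_t$, and is bounded. In both cases the finitely many earlier iterates are bounded uniformly over batches and curricula.

For $\theta>0$ we may therefore work in a fixed ball of students, enlarged to contain every gradient step of rate at most one from an iterate. For $\theta=0$, the losses and their gradients are bounded everywhere.

Let $H_i=v_i\nabla\ell_i/n$, with $v_i=g_i(\ell_i;\lambda)$ in the implicit case. On the working region, $\mathbb F$, $\nabla\mathbb F$ and the $H_i$ are bounded and Lipschitz in $(x,\lambda)$. In particular, $|x_{t+1}-x_t|\le C\alpha_t$.

**Step 2: the sampling event.** Let $h\in\{1/2,1/3,\dots\}$. Starting at a time after which $\alpha_t\le h$, split the iterations into consecutive windows $W_j=[s_j,s_{j+1})$ with total rates $T_j\in[h,2h]$. Define $\epsilon_t\in\mathbb R^n$ by $\epsilon_{t,i}=\frac nk\mathbf 1(i\in\Xi_t)-1$, and put

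$$S^j_t=\sum_{s_j\le r<t}\alpha_r\epsilon_r,\qquad N_j=|S^j_{s_{j+1}}|+\sum_{t\in W_j}\alpha_t|S^j_t|.$$

The $\epsilon_t$ are bounded, centered and pairwise uncorrelated. Hence $\mathbf E|S^j_t|^2\le C\sum_{r\in W_j}\alpha_r^2$ for $s_j\le t\le s_{j+1}$. By Minkowski's inequality, $\mathbf EN_j^2$ obeys a bound of the same form.

Almost surely, then, $\sum_jN_j^2<\infty$ for every $h$ and every pair $(n,k)$. This event involves only the batches and the rates. We fix an outcome in it, and the remaining argument is deterministic.

Take $(a_t)\subset\Lambda$ as in (3), write $a^j=a_{s_j}$, and set

$$\nu_j=N_j+\sum_{t\in W_j}\alpha_t\big(\alpha_t+|\lambda_t-a^j|\big).$$

On $W_j$, the distance $|\lambda_t-a^j|$ is at most $|\lambda_t-a_t|$ plus the variation of $(a_t)$ over $W_j$. Each window meets at most two stages. So (2) and (3) imply $\sum_j\nu_j^2<\infty$.

**Step 3: one window is close to one projected gradient step.** Use the norm $\|x\|^2=|\mathbf w|^2+\frac nk|\mathbf v|^2$. Write $x^j=x_{s_j}$ and

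$$P_j(T)=\Pi\Big(x^j-T\big(\nabla_{\mathbf w}\mathbb F,\tfrac kn\nabla_{\mathbf v}\mathbb F\big)(x^j;a^j)\Big).$$

Set

$$y^j=P_j(T_j),\qquad\delta_j=\|y^j-x^j\|,\qquad Y_j=\sum_{t\in W_j}\alpha_t\|x_t-x^j\|.$$

Consider the frozen iteration that starts at $x^j$, uses the same batches, and evaluates all update directions at $(x^j;a^j)$. Since $\Pi$ is nonexpansive, iteration $r$ increases its distance from the true iteration by at most

$$C\alpha_r\big(\|x_r-x^j\|+|\lambda_r-a^j|+\alpha_r\big).$$

The last term accounts for the use of $\mathbf v_{r+1}$ in the update of $\mathbf w$.

At time $t$, the frozen student is

$$\mathbf w_{s_j}-(\tau_t-\tau_{s_j})\nabla_{\mathbf w}\mathbb F-\sum_iS^j_{t,i}H_i.$$

Clipped steps in one direction combine into one clipped step, so the frozen $i$-th weight is

$$\Pi\Big(v_{s_j,i}-\tfrac kn(\tau_t-\tau_{s_j}+S^j_{t,i})\,\partial_{v_i}\mathbb F\Big).$$

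Consequently, for $s_j\le t\le s_{j+1}$,

$$\|x_t-P_j(\tau_t-\tau_{s_j})\|\le C\big(|S^j_t|+Y_j+\nu_j\big). \tag{5}$$

Also $\|P_j(T)-x^j\|\le\delta_j$ for $T\le T_j$. Multiplying (5) by $\alpha_t$ and summing over $W_j$ gives $Y_j\le2h\delta_j+ChY_j+C\nu_j$. For small $h$ it follows that

$$Y_j\le C(h\delta_j+\nu_j),\qquad\|x^{j+1}-y^j\|\le C(h\delta_j+\nu_j), \tag{6}$$

where $C$ does not depend on $h$.

**Step 4: descent.** The point $y^j$ minimizes

$$\langle\nabla\mathbb F(x^j;a^j),y-x^j\rangle+\frac{\|y-x^j\|^2}{2T_j}$$

over feasible $y$. Compare it with $y=y^{j-1}$, and apply the quadratic Taylor bound around $x^j$ to both points. For small $h$ this yields

$$\mathbb F(y^j;a^j)\le\mathbb F(y^{j-1};a^j)+\frac{\|y^{j-1}-x^j\|^2}h-\frac{\delta_j^2}{8h}.$$

By (6), the bounded sequence $V_j=\mathbb F(y^j;a^j)$ satisfies

$$V_j\le V_{j-1}-\frac{\delta_j^2}{8h}+Ch\,\delta_{j-1}^2+\frac Ch\nu_{j-1}^2+C|a^j-a^{j-1}|.$$

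Fix $h$ so small that also $Ch\le1/(16h)$. Summation gives $\sum_j\delta_j^2<\infty$.

For $v\in[0,1]$, $c\in\mathbb R$ and $0\le s\le1$, we have $|v-\Pi(v-sc)|\ge s|v-\Pi(v-c)|$. Therefore $|R(x^j;a^j)|\le C\delta_j/h\to0$.

**Step 5: all iterates.** By (6), $Y_j\to0$. Let $D_j=\max_{t\in W_j}\|x_t-x^j\|$. Iteration $t$ moves by at most $C\alpha_t$, so the iterates at distance at least $D_j/2$ from $x^j$ carry total rate at least $D_j/(2C)-\max_{W_j}\alpha_t$. Thus

$$Y_j\ge\frac{D_j}2\Big(\frac{D_j}{2C}-\max_{t\in W_j}\alpha_t\Big),$$

which forces $D_j\to0$.

Since $R$ is Lipschitz and $a^j\to\lambda_\infty$, we get $R(x_t;\lambda_\infty)\to0$. If $\lambda_t$ converges, its limit is $\lambda_\infty$, so also $R(x_t;\lambda_t)\to0$.

If no update is clipped, the change of $v_i$ over $W_j$ is

$$-\tfrac knT_j\,\partial_{v_i}\mathbb F(x^j;a^j)+O(Y_j+\nu_j).$$

This change tends to zero by (6), so the full gradient tends to zero too.

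The mean-square statements follow from Step 1 and bounded convergence. ∎

## Proof of Theorem 2

We prescribe a trajectory and then construct losses that generate it. The first weight tends to rise when $\lambda_t$ is high and to fall when it is low. This gradually raises the second loss, which then drops steeply each time it has gained one unit. We write $\Delta u_t=u_{t+1}-u_t$.

**Lemma 1.** *Let $(\mu_j)$ be a bounded real sequence that is not the sum of a sequence of finite variation and a square-summable sequence. There is a sequence $(u_j)$ with $|u_j|\le1$ and $\sum_j(\Delta u_j)^2<\infty$ such that the partial sums of $\mu_j\Delta u_j$ are unbounded above, while its sums over all finite intervals are uniformly bounded below.*

*Proof.* For $A<B$, let $M$ be the maximum of

$$\sum_{A\le j<B}\big(\mu_j\Delta u_j-(\Delta u_j)^2\big)$$

subject to $|u_j|\le1$ and $u_A=u_B=0$. At a maximizer, put $a_j=\mu_j-2\Delta u_j$, so that $|a_j|\le\sup|\mu|+4$.

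For $A<j<B$, the derivative in $u_j$ is $a_{j-1}-a_j$. Optimality therefore gives $u_j(a_{j-1}-a_j)=|a_{j-1}-a_j|$. Summation by parts yields

$$M=\sum_{A<j<B}|a_j-a_{j-1}|+\sum_{A\le j<B}(\Delta u_j)^2.$$

It also shows that $\sum\mu_j\Delta u_j\ge-2\sup|a_j|$ over every subinterval.

For fixed $A$, the value $M$ is unbounded as $B\to\infty$. Otherwise a pointwise subsequential limit would give the excluded decomposition.

Choose consecutive blocks with values $M_l\ge2^l$. Divide the $l$-th maximizer by $M_l$ and concatenate. Block $l$ contributes at least $1$ to $\sum\mu_j\Delta u_j$ and at most $2^{-l}$ to $\sum(\Delta u_j)^2$. Any interval consists of whole blocks and at most two partial ones, which gives the lower bound. ∎

**Setup.** Some coordinate of the curriculum is inadmissible. Keep only that coordinate and rescale it so that $|\lambda_t|\le1/10$.

The stages $I_j$ will refer to $\bar\alpha$, and the clock $\tau_t$ to the new rates $\alpha$. Put $\lambda(\tau)=\lambda_t$ on $[\tau_t,\tau_{t+1})$. Choose $j_0\ge2$ so that every step ending after time $j_0-1$ on the original clock has $\bar\alpha_t\le1/8$, and let $t_0=\min I_{j_0}$. Unless stated otherwise, $j\ge j_0$ and $t\ge t_0$.

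Define

$$\omega_j=\min_{\mu}\sum_{t\in I_j\cup I_{j+1}}\bar\alpha_t|\lambda_t-\mu|,$$

and let $\mu_j\in[-1/10,1/10]$ be a minimizer. Consecutive sums share a stage of total rate at least $7/8$, so

$$|\mu_{j+1}-\mu_j|\le2(\omega_j+\omega_{j+1}). \tag{7}$$

**Step 1: the rates and a test function.** We construct rates with $|\tau_t-j|\le3$ on $I_j$, and a smooth function $\chi$ with bounded derivatives of every order. The function

$$b(\tau)=\tfrac12+\int_0^\tau\chi-\chi'(\tau)$$

will satisfy $|b-\frac12|\le\frac1{10}$ and $|b'|\le\frac1{10}$. Put

$$\sigma_j=\omega_j+\sup_{|\tau-j|\le4}|b'(\tau)|+\Big(\sum_{t\in I_j}\alpha_t^2\Big)^{1/2},\qquad c_j=\sum_t\alpha_te^{-|\tau_t-j|/2}.$$

The $\sigma_j$ are positive and bounded, and the $c_j$ lie between two positive constants. For some $\eta>0$, we require

$$E_N=\int_{j_0}^N\big(\chi\lambda-\chi^2-\chi'^2\big)\,d\tau-\eta\sum_{j<N}c_j\sigma_j^2$$

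to satisfy

$$\sup_NE_N=\infty,\qquad\inf_{N\le N'}(E_{N'}-E_N)>-\infty. \tag{8}$$

Fix a smooth $\psi\ge0$ of integral one, supported in $(1/4,3/4)$. Below, $c>0$ is a sufficiently small constant.

*Case A: $\sum_j\omega_j^2<\infty$.* Keep $\alpha=\bar\alpha$. The sequence $(\mu_j)$ satisfies the hypothesis of Lemma 1, since a decomposition of it would give (3). With $u$ from that lemma, take

$$\chi(\tau)=c\sum_j\Delta u_j\,\psi(\tau-j).$$

The bounds on $b$ hold because $u$ is bounded. We have

$$\int_j^{j+1}\chi\lambda=c\,\Delta u_j\big(\mu_j+O(\omega_j)\big),$$

and the errors are absolutely summable by Cauchy–Schwarz. Both $\int(\chi^2+\chi'^2)$ and $\sum_j\sigma_j^2$ are finite. So Lemma 1 gives (8).

*Case B: $\sum_j\omega_j^2=\infty$.* Choose a set $J$ of indices at mutual distances at least $10$, such that every $j$ with $\omega_j>0$ is within $10$ of some $j'\in J$ with $\omega_{j'}\ge\omega_j/2$. A greedy choice achieves this if it processes the dyadic size classes of $\omega_j$ from largest to smallest, each in increasing order of $j$. Then $\sum_{j\in J}\omega_j^2=\infty$.

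For $j\in J$, optimality of $\mu_j$ provides numbers $\varsigma_t\in[-1,1]$, for $t\in I_j\cup I_{j+1}$, with

$$\sum\bar\alpha_t\varsigma_t=0,\qquad\sum\bar\alpha_t\varsigma_t\lambda_t=\omega_j.$$

On these two stages set $\alpha_t=\bar\alpha_t(1\pm\varepsilon\varsigma_t)$, with one sign for each $j$. Elsewhere keep the rates. The modified steps occupy the same time interval as before, which lies in $[j,j+3]$.

Fix a smooth $\varphi$ of integral zero, supported in $(-1,9)$ and equal to $1$ on $[0,3]$. The modification at $j$ changes $\int\varphi(\tau-j)\lambda(\tau)\,d\tau$ by exactly $\pm\varepsilon\omega_j$, and no other modification affects this integral. Choose the sign that makes its absolute value at least $\varepsilon\omega_j$.

If the curriculum is constant on stages, keep the rates and use $\varphi=\psi-\psi(\cdot-1)$ instead. The absolute value of the integral is then the size of the jump between the two stages, which is at least $\omega_j/2$.

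In either situation, take

$$\chi(\tau)=c\sum_{j\in J}\pm\,\omega_j\,\varphi(\tau-j),$$

with signs that make each term's integral against $\lambda$ nonnegative. The supports are disjoint and each term has integral zero, so the bounds on $b$ hold.

Term $j$ contributes at least $(c\varepsilon/2-Cc^2)\omega_j^2\ge c\varepsilon\omega_j^2/4$ to the integral in $E_N$. Over any interval of indices, the choice of $J$ gives

$$\sum\sigma_j^2\le C\sum_{j\in J}\omega_j^2+C,$$

where both sums are restricted to that interval. Terms cut by an endpoint contribute a bounded amount. So (8) holds for small $\eta$.

**Step 2: a bounded trajectory.** Let $b_t=b(\tau_t)$. We seek a bounded solution of

$$v_{t+1}=v_t+\alpha_t(\lambda_t-p_t),\qquad p_{t+1}=p_t-\alpha_t(v_{t+1}-b_t). \tag{9}$$

Put $q_t=v_t-b_t$, $\xi^\pm_t=p_t\pm q_t$ and

$$y^\pm_t=\lambda_t-\Delta b_t/\alpha_t\mp\alpha_t(\lambda_t-p_t).$$

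Then (9) is equivalent to

$$\xi^+_{t+1}=(1-\alpha_t)\xi^+_t+\alpha_ty^+_t,\qquad\xi^-_t=\frac{\xi^-_{t+1}+\alpha_ty^-_t}{1+\alpha_t}.$$

Given a bounded sequence $p$, solve the first recursion forward from $\xi^+_{t_0}=\mu_{j_0}$. Solve the second by

$$\xi^-_t=\sum_{s\ge t}\alpha_sy^-_s\prod_{r=t}^s(1+\alpha_r)^{-1}.$$

Both solutions are weighted averages, because $\sum_t\alpha_t=\infty$. Since $\alpha_t\le1/4$, the map $p\mapsto(\xi^++\xi^-)/2$ is a contraction in the supremum norm. Its fixed point solves (9).

At the fixed point, $Z=\sup_{t,\pm}|\xi_t^\pm|$ satisfies $Z\le\frac2{10}+\frac14(\frac1{10}+Z)$, so $Z\le\frac3{10}$. Hence $|p_t|\le\frac3{10}$ and $v_t\in[\frac1{10},\frac9{10}]$.

The weight of $y_s^\pm$ in $\xi_t^\pm$ is at most $C\alpha_se^{-|\tau_s-\tau_t|/2}$, and the initial value has weight at most $e^{-(\tau_t-\tau_{t_0})}$. By (7), both $|\mu_i-\mu_j|$ and $\sum_{s\in I_i}\alpha_s|\lambda_s-\mu_j|$ are at most $C\sum_l\omega_l$, where $l$ runs between $i$ and $j$ inclusive. For $t\in I_j$, summing the geometric weights gives

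$$|\xi_t^\pm-\mu_j|\le C\sum_ie^{-|i-j|/2}\sigma_i.$$

The same bound holds for $|q_t|=|\xi^+_t-\xi^-_t|/2$. Now $\Delta p_t=-\alpha_tq_t+O(\alpha_t^2)$, $\alpha_t\le\sigma_j$ and $|\Delta b_t|\le\alpha_t\sigma_j$. By Cauchy–Schwarz,

$$|\Delta p_t|+|\Delta b_t|\le C\alpha_t\Big(\sum_i\sigma_i^2e^{-|\tau_t-i|/2}\Big)^{1/2}. \tag{10}$$

**Step 3: the gain and its release.** Consider sums over $t_0\le t<T$, and write $\approx$ for equality up to a term bounded uniformly in $T$. Write $\chi_t=\chi(\tau_t)$ and $\chi'_t=\chi'(\tau_t)$.

The sequences $p,q,b,\chi,\chi'$ are bounded and have increments $O(\alpha_t)$. Since $\sum_t\alpha_t^2<\infty$, summation by parts and first-order Taylor expansion produce only bounded errors. Thus

$$-\sum b_t\Delta p_t\approx\sum p_t\Delta b_t\approx\sum\alpha_tp_t\chi_t-\sum p_t\Delta\chi'_t,$$

and

$$-\sum p_t\Delta\chi'_t\approx\sum\chi'_t\Delta p_t\approx-\sum q_t\Delta\chi_t\approx\sum\chi_t\Delta q_t.$$

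Substitute $\Delta q_t=\alpha_t(\lambda_t-p_t)-\Delta b_t$ and $b'=\chi-\chi''$. We obtain

$$-\sum b_t\Delta p_t\approx\int_{j_0}^{\tau_T}(\chi\lambda-\chi b')\approx\int_{j_0}^{\tau_T}\big(\chi\lambda-\chi^2-\chi'^2\big). \tag{11}$$

Let $E^*_N=\max_{j\le N}E_j$, and define

$$r_j=\frac{\lfloor E^*_{j+1}\rfloor-\lfloor E^*_j\rfloor}{c_j},\qquad\rho_t=\Big(\sum_j(\eta\sigma_j^2+r_j)\,e^{-|\tau_t-j|/2}\Big)^{1/2}.$$

The increments of $E_N$ are bounded, so $r_j$ and $\rho_t$ are bounded. By (8), $r_j\ge1/c_j$ infinitely often. Hence $\rho_t$ exceeds a fixed positive constant throughout infinitely many stages. Also $|\Delta\rho_t|\le\alpha_t\rho_t$.

Starting from $z_{t_0}=\phi_{t_0}=0$, define

$$z_{t+1}=z_t+\alpha_t\rho_t,\qquad\mathbf w_t=(p_t,z_t),\qquad\mathbf g_t=(-b_t,-\rho_t),\qquad\phi_{t+1}=\phi_t+\langle\mathbf g_t,\Delta\mathbf w_t\rangle.$$

Then $z_t\to\infty$. For $T\in I_N$, the exponential decay of the kernel gives

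$$\sum_{t<T}\alpha_t\rho_t^2\approx\sum_{j<N}c_j(\eta\sigma_j^2+r_j).$$

Together with (11), this shows $\phi_T\approx E_N-\lfloor E_N^*\rfloor$. By (8), the sequence $\phi_t$ is bounded.

**Step 4: the losses.** We use Whitney's extension theorem in the following form [19]. Let $\phi$ and $\mathbf g$ be bounded on a closed set $S\subset\mathbb R^2$. Suppose that, for some $K$ and all $x,y\in S$,

$$|\mathbf g(x)-\mathbf g(y)|\le K|x-y|,\qquad|\phi(y)-\phi(x)-\langle\mathbf g(x),y-x\rangle|\le K|x-y|^2. \tag{12}$$

Then some bounded function on $\mathbb R^2$ with a bounded Lipschitz gradient has values $\phi$ and gradients $\mathbf g$ on $S$.

By (10), $|\Delta\mathbf w_t|+|\Delta\mathbf g_t|\le C\Delta z_t$. For $s<t$ and $r\in\{s,t\}$, it follows that $|\mathbf g_t-\mathbf g_s|\le C(z_t-z_s)$ and

$$|\phi_t-\phi_s-\langle\mathbf g_r,\mathbf w_t-\mathbf w_s\rangle|\le\sum_{s\le l<t}|\mathbf g_l-\mathbf g_r|\,|\Delta\mathbf w_l|\le C^2(z_t-z_s)^2.$$

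Since $z_t-z_s\le|\mathbf w_t-\mathbf w_s|$, condition (12) holds on the closed set $\{\mathbf w_t:t\ge t_0\}$.

For $t<t_0$, set $v_t=v_{t_0}$, $\mathbf w_t=(\lambda_t,\,t-t_0)$, $\phi_t=0$ and $\mathbf g_t=-\Delta\mathbf w_t/\alpha_t-(v_{t_0},0)$. Each of these finitely many points is at distance at least one from all the others. So (12) persists with a larger $K$.

Let $f_2$ be the extension, plus a constant that makes it nonnegative. Let $f_1(p,z)$ be a smooth, bounded, nonnegative function of $p$ with bounded derivatives, equal to $1+p$ for $|p|\le1/2$. Take

$$\ell_i=2f_i,\qquad G(\mathbf v;\lambda)=-(1+\lambda)v_1-(\sup f_2)\,v_2,\qquad\theta=0,\qquad n=k=2.$$

This instance satisfies (A1) to (A3). Start it at $\mathbf w_0$, with first weight $v_{t_0}$ and second weight $1$.

The second weight stays at $1$, because $\partial_{v_2}\mathbb F\le0$. At $\mathbf w_t$ we have $\partial_{v_1}\mathbb F=p_t-\lambda_t$, $\nabla f_1=(1,0)$ and $\nabla f_2=\mathbf g_t$. By (9) and induction, Algorithm 1 follows the prescribed trajectory. Finally, $\partial_z\mathbb F(\mathbf w_t,\mathbf v_t)=-\rho_t$ for $t\ge t_0$, and $\limsup_t\rho_t>0$. ∎
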